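# Adaptive Reward Calibration: Tight Quadratic Sample Complexity for Feasibility at Small Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

To calibrate a generative model $P_0$ to $m$ expectation constraints by reweighting samples, the target must lie in the convex hull of the sampled statistics. At halfspace depth $\alpha$, independent sampling needs at least $1/(2\alpha)$ draws, and Saravanan and Salla (2026) suggested adaptive proposals as a remedy. We determine how much they help when one can sample exactly from any reweighting of $P_0$. For $m\ge10$ and $\alpha\le m^{-C}$, with $C$ a universal constant, the worst-case number of samples is $\Theta(m^2\log(1/\alpha))$. With batches of size $n$ and $\alpha\le(mn)^{-C}$, the optimal number of rounds is $\Theta\big(m\log(1/\alpha)/\log(1+n/m)\big)$. The same law governs learning the calibrated model. If likelihoods are available, every output has probability at least $p$, and $p\le m^{-C}$, then learning the KL projection to a fixed small accuracy takes $\Theta(m^2\log(1/p))$ samples in the worst case. The upper bounds assume nothing about the scale or conditioning of the statistics. The lower bounds use ill-conditioned instances and apply to every adaptive procedure.

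## 1 INTRODUCTION

Generative models are often required to match prescribed averages, such as class frequencies or structural statistics of generated molecules. For a base model $P_0$ on $\mathcal X$, a statistic $T:\mathcal X\to\mathbb R^m$ and a target $\mu$, the standard goal is the information projection

$$Q^\star\in\arg\min_{Q\ll P_0}\mathrm{KL}(Q\|P_0)\quad\text{s.t.}\quad\mathbb E_Q[T(X)]=\mu.\tag{1}$$

Reward calibration (Smith et al., 2025) solves (1) on a sample, which is possible only if $\mu$ is in the convex hull of the sampled statistics. Saravanan and Salla (2026) studied this obstruction through the bounds of Hayakawa et al. (2023): at depth $\alpha$, the median number of independent draws needed is between $1/(2\alpha)$ and $(3m+1)/\alpha$. They left open how far adaptive sampling can reduce this cost.

We show that adaptivity reduces the dependence on depth to $\log(1/\alpha)$, and that the best possible coefficient is quadratic in $m$. Thus a certificate of feasibility has only $m+1$ points, but in the worst case each point costs order $m\log(1/\alpha)$ samples to find.

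**Contributions.** (i) We give a sampler that reaches feasibility with $O(m^2\log(2/\alpha))$ draws for every base model. (ii) For $m\ge10$ and $\alpha\le m^{-C}$, we prove a matching worst-case lower bound against arbitrary adaptive reweightings. (iii) For $\alpha\le(mn)^{-C}$, we obtain the tradeoff between rounds and batch size $n$, up to constants. (iv) For finitely supported models with available likelihoods, we extend both sample bounds to learning $Q^\star$ at fixed accuracy, with the smallest output probability in place of $\alpha$.

**Earlier work.** Our sampler builds on the iterative reweighting of Clarkson (1995), which uses $O(m^3\log N)$ sampled constraints to solve a linear program with $N$ constraints. Assadi et al. (2019) used larger multipliers to save rounds. They and Chan and Chen (2007) proved round lower bounds in the plane. Related communication problems have gaps in the dimension. Kane et al. (2019) obtained $\tilde O(m^3\log N)$ and $\tilde\Omega(m+\log N)$ transmitted points for convex set disjointness. For a known domain, Braverman et al. (2019) obtained $\tilde O(m^2\log N)$ and $\Omega(m\log(N/m))$ bits. Those models differ from ours, and we do not settle them.

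## 2 SETUP: CALIBRATION WITH ADAPTIVE PROPOSALS

Write $z(x):=T(x)-\mu$. The depth of $\mu$ under a distribution $Q$ is

$$\alpha_Q(\mu):=\inf_{u\ne0}Q\big(u^\top z(X)\ge0\big),$$

and "depth" without qualification refers to $Q=P_0$. The exponential tilt $Q_\eta$ has density proportional to $e^{\eta^\top T}$ with respect to $P_0$.

An **adaptive procedure with batch size $n$** knows $\mathcal X$, $T$ and $\mu$, but not $P_0$. In each round it chooses a bounded measurable $W:\mathcal X\to[0,\infty)$ and receives $n$ independent draws from

$$P_0^W(dx):=\frac{W(x)\,P_0(dx)}{\mathbb E_{P_0}[W]}.$$

It receives nothing if the denominator vanishes, and it is not told the denominator. The choice of $W$ may depend on all earlier draws and on private randomness, with no limit on computation. One round models an ideal fine-tuning with reward $\log W$, followed by sampling.

The procedure **reaches feasibility** if $\mu$ lies in the convex hull of the statistics of its draws. Let $k^\star(m,n,\alpha)$ be the least number of rounds in which this can be done with probability at least $1/2$ on every problem of depth at least $\alpha$. The fully adaptive sample complexity is $k^\star(m,1,\alpha)$. Throughout, $c$ and $C$ denote positive universal constants.

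## 3 FEASIBILITY THEORY: SAMPLES AND ROUNDS

**Theorem 1 (Optimal adaptive feasibility).** *If $m\ge10$, $n\ge1$ and $\alpha\le(mn)^{-C}$, then*

$$c\,\frac{m\log(1/\alpha)}{\log(1+n/m)}\ \le\ k^\star(m,n,\alpha)\ \le\ C\,\frac{m\log(2/\alpha)}{\log(1+n/m)}.\tag{2}$$

*The upper bound holds for all $m\ge1$, $\alpha\in(0,1]$ and $n\le m/\alpha$. In particular, for $m\ge10$ and $\alpha\le m^{-C}$,*

$$k^\star(m,1,\alpha)=\Theta\big(m^2\log(1/\alpha)\big).$$

In the range of (2), batches of size up to $m$ cost only a constant factor in total samples. Beyond that size, the number of rounds falls only logarithmically. Some restriction on $\alpha$ is necessary, since $O(m)$ independent draws suffice at constant depth.

Sections 4 and 5 give the two halves of the theorem.

## 4 A REWEIGHTING SAMPLER THAT KEEPS ITS SAMPLES

We state the sampler for a general probability space $(\mathcal Y,P)$, because Section 6 uses it again. A **rule of size $d$** measurably assigns a set of violators $V(S)\subseteq\mathcal Y$ to each finite sample $S$, with two properties:

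* $S\cap V(S)=\emptyset$.
* Each $S$ has a subsample $S'$ of size at most $d$ such that $V(S'')=V(S)$ whenever $S'\subseteq S''\subseteq S$.

These are the properties of a stable compression scheme (Bousquet et al., 2020). For feasibility, $V(S)$ will be a halfspace through $\mu$ that misses $S$.

**The sampler.** Fix $K\ge2$ and a number of steps $L$. Set $\nu:=\lceil6\log(2K)\rceil$, $S_0:=\emptyset$ and $W_1=\Delta_1\equiv KdL$. For $t=1,\dots,L$:

1. Draw repeatedly from $P$ reweighted by $\Delta_t+\nu$. Keep a draw $y$ with probability $\Delta_t(y)/(\Delta_t(y)+\nu)$, and stop at the $\nu$-th rejection. Add the kept draws to $S_{t-1}$ to form $S_t$.
2. Set $V_t:=V(S_t)$, $\ \Delta_{t+1}:=(K-1)W_t\mathbf 1_{V_t}$ and $W_{t+1}:=W_t+\Delta_{t+1}$.

Only the increment of the weight is sampled. The rejections act as a clock, so no normalizing constant is needed. Maintaining a sample under weight updates also appears in geometric set cover (Chan and He, 2020). Our analysis applies the sampling-lemma idea of Gärtner and Welzl (2001) to the whole trajectory, which avoids any logarithmic loss.

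**Theorem 2 (Exponential moment of the violation count).** *Let $N(y):=\#\{t\le L:y\in V_t\}$. For every $P$ and every rule of size $d\ge1$, the sampler makes at most $11KdL$ draws in expectation, and*

$$\mathbb E\int K^{N(y)}\,P(dy)\le6.\tag{3}$$

If feasibility has not been reached, the centerpoint theorem gives a halfspace of mass at least $\alpha$ on which $N\ge L/(m+1)$. Together with (3), this yields the upper bound in (2). The same sampler is faster on well-behaved problems.

**Corollary 1 (Linear dependence on $m$).** *Suppose $a,D$ are known and some distribution $Q$ has $\alpha_Q(\mu)\ge a>0$ and $\mathrm{KL}(Q\|P_0)\le D$. Then $O(m(1+D)/a)$ adaptive draws reach feasibility with probability at least $1/2$. In particular, $O(m\log(2/\alpha))$ draws suffice at depth at least $\alpha$ if $T(X)$ is log-concave under $P_0$ and $Q^\star$ is an exponential tilt.*

Proofs are in Appendix B.

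## 5 A MATCHING LOWER BOUND

**Theorem 3 (A hidden output that every calibration needs).** *Let $m\ge10$, $n\ge1$ and $\alpha\le(mn)^{-C}$. There are a finite set $\mathcal X$, a statistic with $\|T\|_2\le1$, and a random pair $x^\circ\in\Omega\subseteq\mathcal X$, where $|\Omega|\le1/\alpha$ is deterministic, with the following properties. Take $P_0$ uniform on $\Omega$ and $\mu=0$.*

*(a) The target is in the interior of $\mathrm{conv}\,T(\Omega)$. In particular, its depth is at least $\alpha$.*

*(b) Every distribution $Q$ on $\Omega$ with $\mathbb E_Q[T]=\mu$ has $Q(x^\circ)\ge3/4$.*

*(c) Every procedure with batch size $n$ and at most $c\,m\log(1/\alpha)/\log(1+n/m)$ rounds draws $x^\circ$ with probability at most $1/5$.*

By (b), feasibility requires drawing $x^\circ$, so the lower bound in (2) follows.

**The construction.** There are order $m$ stages, chained as in pointer chasing (Nisan and Wigderson, 1993). Each stage contains order $m$ planar search problems, which are recursive pairs of convex curves in the spirit of Assadi et al. (2019). Each search costs order $\log(1/\alpha)$ samples, and only one of them reveals the address of the next stage.

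The difficulty is to fit $m^2$ searches into $m$ dimensions. The useful search of a stage has two curves that touch, and it uses up its coordinates. In every other search the curves leave a small gap, and the next stage is placed inside that gap. Random irrelevant constraints hide each stage until its address has been found. The proof is in Appendix C.

## 6 LEARNING THE CALIBRATED MODEL

Feasibility alone does not give a model close to $Q^\star$. For that goal, suppose $\mathcal X$ is countable and $P_0$ has finite support. We also assume **likelihood access**, as Smith et al. (2025) do: each draw $x$ comes with $P_0(x)$, and weights may depend on this number.

**Theorem 4 (Sample complexity of calibration).** *Suppose $P_0(x)\ge p$ on the support, where $p$ is known, and $\mu$ is in the relative interior of the convex hull of the statistics on the support. Assume likelihood access.*

*(a) For $\varepsilon\in(0,1)$, a procedure with*

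$$O\big(m^2\varepsilon^{-4}\log(2m/(\varepsilon p))\big)$$

*adaptive draws returns $\hat\eta$ such that $\mathrm{KL}(Q^\star\|Q_{\hat\eta})\le\varepsilon$ with probability at least $1/2$.*

*(b) Let $m\ge10$ and $p\le m^{-C}$. Suppose that on every such problem a procedure returns, with probability at least $1/2$, a weight $W$ with $\mathrm{TV}(P_0^W,Q^\star)\le1/4$. Then it needs at least $c\,m^2\log(1/p)$ draws.*

By Pinsker's inequality, the bounds match for every fixed $\varepsilon\le1/8$ in the range of (b). Part (a) involves no bound on $T$, on the optimal tilt, or on the covariance.

The proof, in Appendix D, uses Gumbel perturbations (Hazan and Jaakkola, 2012) to replace the log-partition function by a linear program with $O(m/\varepsilon^2)$ variables. Its objective is a conditional value at risk (Rockafellar and Uryasev, 2000). The sampler solves the program, and a compression argument in the style of Calafiore and Campi (2005) shows that the solution is accurate.

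## 7 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical guidance.** After an infeasible batch, the sampler keeps its old draws, finds a halfspace through the target that they miss, and raises the reward there. Batches of about $m$ draws attain the optimal worst-case sample count in the range of Theorem 1.

**Limitations and open directions.** Exact sampling from a reweighted model is an idealization, and we do not treat fine-tuning error or report experiments. The hard instances are very ill-conditioned. They obstruct exact feasibility and learning in total variation, but give no lower bound for achieving a fixed Euclidean moment residual. We do not determine the complexity for $\alpha>m^{-C}$ or the optimal dependence on $\varepsilon$ in Theorem 4.

**Conclusion.** Adaptive proposals reduce the cost of small depth from $1/\alpha$ to $\log(1/\alpha)$ for every base model. For $\alpha\le m^{-C}$, the optimal worst-case coefficient has order $m^2$.

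## A Additional notation and preliminaries

We write $[b]:=\{1,\dots,b\}$ and use the following facts.

**Centerpoints** (Matoušek, 2002). For any $L$ points of $\mathbb R^m$, counted with multiplicity, there is a point $\bar u$ such that every closed halfspace containing $\bar u$ contains at least $L/(m+1)$ of them.

**Mecke formula** (Last and Penrose, 2017). If $\Pi$ is a Poisson process with finite intensity $\lambda$ and $F\ge0$ is measurable, then
$$\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb E\,F(y,\Pi+\delta_y)\,\lambda(dy).$$

**Small bases.** Minimize a finite list of convex functions lexicographically over a convex subset of $\mathbb R^d$, subject to finitely many convex constraints. Suppose every subset of the constraints has a unique minimizer. Then some subset of at most $d$ constraints, called a *basis*, has the same minimizer as the full set, and so does every intermediate subset. Indeed, the points strictly better than the minimizer form a convex set. Helly's theorem, applied to this set and the constraints, gives the basis.

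## B Proofs for Section 4 (The sampler)

### B.1 Proof of Theorem 2

**Step 1 (Poisson representation).** Run step $t$ in continuous time. Kept draws arrive with intensity $\Delta_t\,dP$, and rejections arrive independently at rate $\nu$. The time $\theta_t$ of the $\nu$-th rejection is Gamma distributed with shape and rate $\nu$, independently of the past. Given the past, the expected number of draws is therefore $\nu+\int\Delta_t\,dP$. A Chernoff bound gives

$$\mathbb P(\theta_t<1/2)\le e^{-\nu(\log2-1/2)}\le e^{-\nu/6}\le\frac1{2K}.$$

We may thus generate the run as follows. Draw independent $\theta_1,\dots,\theta_L$. Given these, draw independent Poisson processes $\Pi_t$ on $\mathcal Y\times(0,K^LW_1]$ with intensities $\theta_t\,P(dy)\,dh$. Step $t$ keeps the points $(y,h)\in\Pi_t$ with $h\le\Delta_t(y)$. The record $(V_1,\dots,V_L)$ is a deterministic function of these processes.

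**Step 2 (essential points).** Call a point *essential* if deleting it changes the record. For each $t$, choose a subsample of $S_t$ as in the definition of a rule. By induction on $t$, deleting a point outside these subsamples changes no $V_t$. Hence at most $dL$ points are essential.

Suppose $h\le\Delta_s(y)$ and $y\in V_t$ for some $t\ge s$. Adding $(y,h)$ to $\Pi_s$ changes the record, since otherwise $y\in S_t\cap V_t$. The added point is therefore essential in the enlarged configuration. Set

$$A_s:=\int\Delta_s(y)\,\mathbf 1\{y\in V_t\text{ for some }s\le t\le L\}\,P(dy).$$

The Mecke formula, applied conditionally on the $\theta_s$, gives $\mathbb E\sum_s\theta_sA_s\le dL$.

**Step 3 (total weight).** If $t$ is the last step with $y\in V_t$, then $W_{L+1}(y)=K\sum_{s\le t}\Delta_s(y)$. If there is no such step, then $W_{L+1}(y)=W_1$. Thus $\int W_{L+1}\,dP\le W_1+K\sum_sA_s$. Also,

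$$A_s\le2\theta_sA_s+\mathbf 1\{\theta_s<1/2\}\int\Delta_s\,dP,$$

and $\Delta_s$ is independent of $\theta_s$. The finite quantity $\mathcal M:=\mathbb E\int W_{L+1}\,dP$ therefore satisfies

$$\mathcal M\le W_1+2KdL+\mathcal M/2.$$

Hence $\mathcal M\le6W_1$, which is (3) because $W_{L+1}=W_1K^N$. Since $\nu\le5K$, the expected number of draws is at most $\nu L+\mathcal M\le11KdL$. ∎

By Markov's inequality, with probability at least $4/5$,

$$\int K^N\,dP<60\quad\text{and there are at most }110KdL\text{ draws.}\tag{4}$$

In the applications, we abort the sampler if it would exceed this number of draws.

### B.2 Upper bound in Theorem 1

If $0\in\mathrm{conv}\,z(S)$, set $V(S):=\emptyset$. Otherwise, let $u(S)$ be the vector of least norm with $u^\top z(x)\le-1$ for all $x\in S$, and set $V(S):=\{x:u(S)^\top z(x)\ge0\}$. By Carathéodory's theorem and the small-basis fact, this is a rule of size $m+1$.

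Suppose $S_L$ is infeasible. Let $\bar u$ be a centerpoint of $u(S_1),\dots,u(S_L)$. If $\bar u^\top z(x)\ge0$, then $\{u:u^\top z(x)\ge0\}$ contains $\bar u$, so $N(x)\ge L/(m+1)$. Such $x$ have mass at least $\alpha$. Hence $\int K^N\,dP_0\ge\alpha K^{L/(m+1)}$, which contradicts (4) when

$$L=(m+1)\left\lceil\frac{\log(60/\alpha)}{\log K}\right\rceil.$$

Take $K=2+n/m$. Each step uses a single proposal, so the number of rounds is at most $L+110K(m+1)L/n=O((1+m/n)L)$. For $n\le m/\alpha$, we have $L=O(m\log(2/\alpha)/\log K)$. Finally, $(1+m/n)/\log(2+n/m)=O(1/\log(1+n/m))$. ∎

### B.3 Proof of Corollary 1

Take $K=2$. If $S_L$ is infeasible, then $\mathbb E_Q[N]\ge aL$. Jensen's inequality gives

$$\log\int2^N\,dP_0\ge aL\log2-D,$$

so $L=O((1+D)/a)$ contradicts (4).

In the log-concave case take $Q=Q^\star$, under which $T(X)$ is log-concave with mean $\mu$. Every closed halfspace containing the mean of a log-concave law has mass at least $1/e$ (Lovász and Vempala, 2007). Moreover, $e^{-\mathrm{KL}(Q^\star\|P_0)}=\min_\eta\mathbb E_{P_0}e^{\eta^\top z}\ge\alpha$. ∎

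## C Proofs for Section 5 (The lower bound)

In this appendix $\|\cdot\|$ is the maximum norm. Set

$$J:=\left\lfloor\frac{m-3}7\right\rfloor,\qquad h:=\lceil n/J\rceil,\qquad b:=4h,\qquad r:=\left\lfloor\frac{\log(1/\alpha)}{2\log b}\right\rfloor,$$

$$M:=20J^3rn,\qquad H:=3000rb^2+M^2+7,\qquad\Gamma:=100H^2.$$

For large $C$ we have $r\ge1$. We prove Theorem 3(c) for procedures with

$$k\le\frac{J^2r}{800\min(n,J)}\tag{5}$$

rounds. Since $m/16\le J\le m/7$, the right side is at least $c\,m\log(1/\alpha)/\log(1+n/m)$. Note that $M\ge20Jkn$.

### C.1 Reduction to scanning lists

Let $P_0$ be uniform on $\Omega\subseteq\mathcal X$. To sample from $P_0^W$, write an infinite list of independent elements of $\mathcal X$ drawn in proportion to $W$. Scan the list, and return its first $n$ entries that belong to $\Omega$. Repetitions count. If no entry belongs to $\Omega$, the whole list is scanned and nothing is returned.

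Fix all randomness other than the instance. It then suffices to treat a deterministic procedure that chooses each list from the entries returned so far. Such a procedure can be run on any subset of $\mathcal X$.

**Lemma 1 (Deletion).** *Let $\Omega'\subseteq\Omega''$. The first round in which the run on $\Omega''$ returns an element of $\Omega''\setminus\Omega'$ is the first round in which the run on $\Omega'$ scans such an element. The runs agree before that round. In that round, the run on $\Omega''$ scans a prefix of what the run on $\Omega'$ scans.*

*Proof.* The runs are identical until an entry of $\Omega''\setminus\Omega'$ is scanned, and the run on $\Omega''$ returns that entry. Both use the same list in this round, and the larger set reaches $n$ returns no later. ∎

### C.2 A planar gadget

For an integer $i$, put $e_i:=(i,i^2)$ and $\lambda_i(q):=q_2-2iq_1$. Then

$$\lambda_i(e_{i'}-e_i)=(i'-i)^2.\tag{6}$$

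For $a\in\mathbb Z^2$, define the invertible affine map

$$\varphi_{a,i}(q):=\big(\Gamma(q_1-a_1),\ \Gamma^2\lambda_i(q-a)\big).$$

A **closed gadget** has a uniform secret word $I\in[b]^r$ and independent uniform points $w_1,\dots,w_r\in[H]^2$. For each sign $s=\pm1$ and each word $\omega$ of length less than $r$, it has a *shift* $a^s_\omega$. Along the secret word, the shifts are

$$a^s_{I_{<\ell}}:=w_\ell-s\,e_{I_\ell}.$$

All other shifts are independent and uniform on $[H]^2$. Define

$$\Phi^s_\emptyset:=\mathrm{id},\qquad\Phi^s_{\omega i}:=\varphi_{a^s_\omega+se_i,\,i}\circ\Phi^s_\omega,\qquad g^s_\omega(q):=s\,[\Phi^s_\omega(q)]_2\quad(\omega\in[b]^r).$$

Both signs give the same map $\Phi:=\Phi^+_I=\Phi^-_I$, so $g^+_I+g^-_I\equiv0$.

The corresponding **open gadget** subtracts $(0,1)$ from $a^+_{I_{<r}}$. This adds $\Gamma^2$ to each $g^+_\omega$ with $\omega$ extending $I_{<r}$, and changes nothing else. For an open gadget, $\Phi$ still denotes the map of the closed one.

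In both cases, $g^s_\omega$ depends only on the sign-$s$ shifts at prefixes of $\omega$. Its linear part is $s\big(\Gamma^{2r}q_2-2q_1\sum_\ell\omega_\ell\Gamma^{2r-\ell+1}\big)$, which is nonrandom and determines $(s,\omega)$.

**Lemma 2 (Geometry).** *If $\|\Phi(q)\|\le4H$, then $\|q\|\le4H$ and $g^s_\omega(q)\ge H$ for all $\omega\ne I$ and both signs. If the gadget is open and $\|\Phi(q)-(0,-2H)\|\le H$, the inequality also holds for $\omega=I$.*

*Proof.* For the first claim it suffices to treat a closed gadget. Let $q^\ell:=\Phi^s_{I_{\le\ell}}(q)$. If $\|q^\ell\|\le4H$, inverting $\varphi$ gives

$$\|q^{\ell-1}-w_\ell\|\le12bH/\Gamma\le1.\tag{7}$$

By backward induction, (7) holds for every $\ell$, and $\|q\|\le4H$.

Suppose $\omega$ first differs from $I$ at position $\ell$, with $\omega_\ell=i$. Then

$$q^{\ell-1}-(a^s_{I_{<\ell}}+se_i)=s(e_{I_\ell}-e_i)+(q^{\ell-1}-w_\ell).$$

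By (6), (7) and $36b^2H/\Gamma\le1/2$, the image $y:=\Phi^s_{\omega_{\le\ell}}(q)$ has $sy_2\ge\Gamma^2/2$ and $|y_1|\le b\Gamma$. In particular,

$$sy_2\ge\max\{\Gamma^2/2,\ 8b|y_1|\}.\tag{8}$$

Each later map $\varphi_{a,i'}$ has $\|a\|\le3H$. Its image $y'$ of a point satisfying (8) obeys

$$sy_2'\ge\Gamma^2\big(\tfrac34sy_2-9bH\big)\ge\tfrac12\Gamma^2sy_2,\qquad|y_1'|\le\Gamma sy_2.$$

Thus (8) is preserved, and $g^s_\omega(q)\ge\Gamma^2/2\ge H$.

For the last claim, $g^-_I(q)\ge H$ and $g^+_I(q)\ge\Gamma^2-3H\ge H$. ∎

For $0\le\ell<r$, let $\mathcal F_\ell$ consist of $I_{\le\ell}$ and the shifts of both signs at all words that do not extend $I_{\le\ell}$. A word extends itself. Put $\delta:=10^{-3}$.

**Lemma 3 (One sign hides the secret).** *Fix $s$ and $\ell<r$, and condition on $\mathcal F_\ell$ in an open or closed gadget. The joint law of $I_{>\ell}$ and the sign-$s$ shifts at words extending $I_{\le\ell}$ is within total variation $\delta$ of the law making them all independent and uniform.*

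*Proof.* Given also $I$, these shifts are independent. All but at most $r$ of them are uniform on $[H]^2$. Each exception is a translate of that law by a vector of $\ell_1$-norm at most $3b^2$. The total variation is at most $3rb^2/H\le\delta$. ∎

### C.3 The instance

Identify $\mathbb R^m$ with the affine functions on $\mathbb R^{m-1}$, which we call *rows*. Name $7J+2$ of the variables

$$u_1,\dots,u_{2J}\in\mathbb R^2,\qquad\pi_1,\dots,\pi_{J+1}\in\mathbb R^2,\qquad\xi_1,\dots,\xi_J\in\mathbb R.$$

For a *label* $v\in[M]$, put $D_v(\pi):=\lambda_v(\pi-e_v)$, so that $D_v(e_{v'})=(v-v')^2$.

**Stages.** Set $v_1:=1$, $\mathcal A_1:=[2J]$ and $q_{1,j}:=u_j$. For $t=1,\dots,J$, do the following with fresh randomness.

* Choose $\sigma_t$ uniformly in $\mathcal A_t$, and set $\mathcal A_{t+1}:=\mathcal A_t\setminus\{\sigma_t\}$.
* For each $j\in\mathcal A_t$, draw a gadget with functions $g^s_{t,j,\omega}$ and map $\Phi_{t,j}$. It is closed if $j=\sigma_t$ and open otherwise.
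* Draw independent uniform *payloads* $y_{t,j,\omega}\in[M]$. Let $v_{t+1}$ be the payload at the secret word of gadget $\sigma_t$.
* For $j\in\mathcal A_{t+1}$, set $q_{t+1,j}:=\Gamma^{3r}\big(q_{t,j}-\Phi_{t,j}^{-1}(0,-2H)\big)$.

The denominators in $\Phi_{t,j}^{-1}(0,-2H)$ divide $\Gamma^{2r}$. Hence $g^s_{t,j,\omega}(q_{t,j})$ is an affine function of $u_j$ with integer coefficients. Its linear part $\bar g^s_{t,\omega}(u_j)$ is nonrandom. Choose an integer $B\ge3M$ that bounds the absolute value of its constant term over all indices and outcomes. Draw independent uniform *masks* $\zeta_t\in[B]$.

**True rows.** With a large constant $\Lambda$ chosen below, stage $t$ has the rows

$$\Lambda D_{v_t}(\pi_t)-\mathbf 1_{s=+1}D_{y_{t,j,\omega}}(\pi_{t+1})+s(\xi_t-\zeta_t)+g^s_{t,j,\omega}(q_{t,j})$$

for $j\in\mathcal A_t$, $s=\pm1$ and $\omega\in[b]^r$. Let $f_t^\pm$ be the two rows at the secret word of gadget $\sigma_t$. Then

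$$f_t^++f_t^-=2\Lambda D_{v_t}(\pi_t)-D_{v_{t+1}}(\pi_{t+1}).\tag{9}$$

**Junk rows.** Let $U_{t,v}$ consist of all rows

$$\Lambda D_v(\pi_t)-\mathbf 1_{s=+1}D_{v'}(\pi_{t+1})+s\xi_t+\bar g^s_{t,\omega}(u_j)+\beta,$$

where $v'\in[M]$, $j\in[2J]$, $s=\pm1$, $\omega\in[b]^r$, and $\beta$ is an integer with $|\beta|\le2B$. A row determines its indices $(t,v,j,s,\omega)$, and the true rows of stage $t$ belong to $U_{t,v_t}$. We have $|U_{t,v}|\le20MJb^rB$.

Put $N_0:=40M^2Jb^r$, and take $B$ large enough that $|U_{t,v}|\ge N_0$. Independently for every $(t,v)$, choose a uniform $N_0$-element subset of $U_{t,v}$. This is the *junk* of stage $t$ with label $v$.

**Public rows.** These are $-D_1(\pi_1)$, the rows $2D_v(\pi_{J+1})-1$ for $v\in[M]$, and the rows $\Lambda\pm\chi$ for each of the $m-1$ coordinate functions $\chi$.

Let $\mathcal X$ be the union of the public rows and all the $U_{t,v}$. Let $\Omega$ contain the public rows, the true rows, and the junk of each stage $t$ with labels other than $v_t$. Set $x^\circ:=f_J^+$.

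The size of $\Omega$ is deterministic. Since $b^r\le\alpha^{-1/2}$ and $r\le\log(1/\alpha)$,

$$|\Omega|\le50m^2M^3b^r=O\big(m^{11}n^3\log^3(1/\alpha)\,\alpha^{-1/2}\big).$$

This is at most $1/\alpha$ when $\alpha\le(mn)^{-C}$ and $C$ is large.

### C.4 Proof of Theorem 3(a) and (b)

By (9), a positive combination of $-D_1(\pi_1)$, the sums $f_t^++f_t^-$, and $2D_{v_{J+1}}(\pi_{J+1})-1$ telescopes to the constant $-1$. Together with the rows $\Lambda\pm\chi$, this shows that $\Omega$ positively spans $\mathbb R^m$. We will take $T(f)$ to be a positive multiple of $f$, so (a) follows.

For (b), define a reference point. Set $\xi_t=\zeta_t$ and $\pi_t=e_{v_t}$ for $t\le J$, and $\pi_{J+1}=e_{v_{J+1}}+(0,1)$. If $j=\sigma_t$, choose $u_j$ so that $\Phi_{t,j}(q_{t,j})=0$. If $j\in\mathcal A_{J+1}$, choose it so that $q_{J+1,j}=0$. Set the unnamed variables to zero.

The linear part of $\Phi_{t,j}$ has operator norm at most $(3b\Gamma^2)^r$. For an open gadget, $\|q_{t+1,j}\|\le4H$ therefore implies

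$$\|\Phi_{t,j}(q_{t,j})-(0,-2H)\|\le(3b/\Gamma)^r\,4H\le H.$$

Apply Lemma 2 backward through the stages. At the reference point, every true row other than the $f_t^\pm$ has value at least $H-M^2\ge7$.

There are finitely many outcomes, and the reference point does not depend on $\Lambda$. Junk rows in $\Omega$ have $D_v(\pi_t)\ge1$ there. We can therefore fix $\Lambda$ so that these rows and the rows $\Lambda\pm\chi$ always have value at least $7$. The rows $2D_v(\pi_{J+1})-1$ are positive, and $f_J^+$ has value $-1$. The remaining rows vanish:

$$-D_1(\pi_1),\qquad f_t^\pm\ \ (t<J),\qquad f_J^-.$$

Their linear parts are independent, as one sees by inspecting $\xi_J,\pi_J,\xi_{J-1},\pi_{J-1},\dots,\pi_1$ in that order. A small displacement therefore makes all of them positive. At the displaced point, $f_J^+\ge-2$, all other rows of $\Omega$ are positive, and all other stage-$J$ rows of sign $+1$ are at least $6$.

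Set $T(f):=\gamma f$ for the stage-$J$ rows of $\mathcal X$ with sign $+1$, and $T(f):=\gamma'f$ otherwise. Choose $\gamma'/\gamma$ so large that, in every outcome, $T(f)$ has value at least $6\gamma$ at the displaced point for all $f\in\Omega\setminus\{f_J^+\}$. Then scale both constants so that $\|T\|_2\le1$.

If $\mathbb E_Q[T]=0$, evaluation at the displaced point gives $0\ge-2Q(x^\circ)+6(1-Q(x^\circ))$. Hence $Q(x^\circ)\ge3/4$. ∎

### C.5 Later stages remain hidden

Let $\Omega_t$ agree with $\Omega$ on the public rows and on stages $1,\dots,t$. In later stages, let it contain the junk of all labels and no added true rows. Thus $\Omega_J=\Omega$. Let $\tau_t$ be the first round in which the run on $\Omega$ returns $f_t^+$, with $\tau_t=\infty$ if it never does. Put $\tau_0:=0$.

**Lemma 4 (No shortcuts).** *With probability at least $9/10$, the following holds for every $1\le t<J$. Through round $\min(\tau_t,k)$, the runs on $\Omega$ and $\Omega_t$ agree and return no true row of a later stage.*

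*Proof.* Fix $t$ and consider the run on $\Omega_t\setminus\{f_t^+\}$. Call a row *forbidden* if it belongs to a stage $t'>t$ and is either a true row or junk with label $v_{t'}$.

Each $v_{t'}$ with $t'>t$ is uniform and independent of this run. For $t'=t+1$, this holds because that payload appears in $\Omega_t$ only through $f_t^+$. All scanned junk of later stages is returned, and there are at most $kn$ returns. So forbidden junk is scanned with probability at most $kn/M$.

Let $Y$ be the number of distinct scanned elements of $\bigcup_{t'>t,\,v}U_{t',v}$. Reveal the junk as the run scans it. Each new such element is junk with conditional probability at least

$$\frac{N_0-kn}{|U_{t',v}|}\ge\frac{N_0}{2|U_{t',v}|}\ge\frac MB.$$

At most $kn$ of them are found to be junk, so $\mathbb E[Y]\le knB/M$.

The run does not depend on $\zeta_{t'}$. Given all other randomness, a fixed row of stage $t'$ is a true row for at most one value of $\zeta_{t'}$. A forbidden true row is therefore scanned with probability at most $\mathbb E[Y]/B\le kn/M$.

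Suppose no forbidden row is scanned. By Lemma 1, the run on $\Omega_t$ also scans none, up to and including the round in which it returns $f_t^+$. Since $\Omega$ and $\Omega_t$ differ only in forbidden rows, the conclusion holds for this $t$. The total failure probability is at most $2Jkn/M\le1/10$. ∎

### C.6 Each stage is expensive

Put $k_0:=\lfloor Jr/(400\min(n,J))\rfloor$.

**Lemma 5 (Cost of one stage).** *Condition on the stages before $t$, on all junk, on $\zeta_t$, and on the payloads of stage $t$. Any deterministic procedure with at most $k_0$ rounds, run on $\Omega_t$, returns $f_t^+$ with probability at most $1/20$.*

*Proof.* The remaining randomness consists of $\sigma_t$ and the gadgets of stage $t$. The *level* of a true row is the length of the common prefix of its word and the secret word of its gadget.

First consider the *ideal* instance, in which gadget $\sigma_t$ is also open. For $j\in\mathcal A_t$ and $0\le\ell<r$, say that $(j,\ell)$ is *hit* if the run returns a row of gadget $j$ with level at least $\ell$. Let $\psi_{j,\ell}$ be the probability of this event.

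**Step 1 (skipping a level is unlikely).** Fix $(j,\ell)$. Condition on the other gadgets and on $\mathcal F_\ell$ for gadget $j$. Delete the rows of gadget $j$ with level at least $\ell$. The resulting *deleted run* is now determined.

For each sign $s$, let $\rho_s$ be the first round in which the deleted run scans a deleted row of sign $s$. Let $E_s$ consist of the first $h$ such entries scanned in that round, or all of them if there are fewer. Both $\rho_s$ and $E_s$ are functions of the remaining sign-$s$ shifts. By Lemma 1, $(j,\ell)$ is hit exactly when some $\rho_s$ is finite.

Call $(j,\ell)$ *bad* if $E_+$ or $E_-$ contains a row of level greater than $\ell$. Under the independent law of Lemma 3, $I_{\ell+1}$ is uniform given $E_s$. So, given $\rho_s<\infty$, the chance that $E_s$ contains such a row is at most $h/b=1/4$. Transferring to the true law costs at most $2\delta$ for each sign. Averaging over the conditioning gives

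$$\mathbb P\big((j,\ell)\text{ is hit and not bad}\big)\ge\psi_{j,\ell}/2-4\delta.\tag{10}$$

**Step 2 (counting).** Suppose $(j,\ell)$ is hit and not bad. The first hit occurs in round $\rho=\min(\rho_+,\rho_-)$. There are two cases.

* The highest level returned from gadget $j$ in round $\rho$ is $\ell$. Then $(\rho,j)$ determines $\ell$. Each round returns rows from at most $\min(n,2J)$ gadgets, so at most $k_0\min(n,2J)$ pairs are of this kind.
* Round $\rho$ returns a row of gadget $j$ with level greater than $\ell$, say of sign $s$. By Lemma 1, $\rho_s=\rho$. That entry is not in $E_s$, so the $h$ entries of $E_s$ precede it and are returned. They all have level exactly $\ell$. At most $k_0n/h\le k_0\min(n,J)$ pairs are of this kind.

Thus at most $3k_0\min(n,J)$ pairs are hit and not bad. Sum (10), using $|\mathcal A_t|\ge J$ and the fact that $\psi_{j,\ell}$ is nonincreasing in $\ell$. This gives

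$$\frac1{|\mathcal A_t|}\sum_{j\in\mathcal A_t}\psi_{j,r-1}\le\frac{6k_0\min(n,J)}{Jr}+8\delta.\tag{11}$$

**Step 3 (closing one gadget).** The ideal instance is independent of $\sigma_t$. Given $\sigma_t=j$, it differs from the actual instance only in rows of gadget $j$ with level at least $r-1$. Deleting these rows gives the same run in both instances.

By Lemma 3, the probability that this run scans a deleted row of a given sign differs between the instances by at most $2\delta$. By Lemma 1, the actual run therefore returns $f_t^+$ with probability at most $2\psi_{j,r-1}+4\delta$. Averaging with (11) bounds this by

$$\frac{12k_0\min(n,J)}{Jr}+20\delta\le\frac3{100}+\frac2{100}=\frac1{20}.\qquad∎$$

### C.7 Proof of Theorem 3(c)

For each $t$, define a hybrid run. It uses $\Omega_{t-1}$ through the round in which $f_{t-1}^+$ is returned, and then uses $\Omega_t$ for at most $k_0$ further rounds. For $t=1$, the first part is empty. Let $\mathcal E_t$ be the event that the second part returns $f_t^+$.

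The conditioning in Lemma 5 determines the first part, so $\mathbb P(\mathcal E_t)\le1/20$. By Markov's inequality, at least $J/2$ of these events occur with probability at most $1/10$.

Now suppose the event of Lemma 4 holds and $\tau_J\le k$. Then $\tau_0<\tau_1<\dots<\tau_J$. The actual run agrees with the run on $\Omega_{t-1}$ through round $\tau_{t-1}$ and with the run on $\Omega_t$ through round $\tau_t$. Hence $\tau_t-\tau_{t-1}\le k_0$ implies $\mathcal E_t$.

By (5), $k\le J(k_0+1)/2$, so at least $J/2$ of these increments are at most $k_0$. Therefore $\mathbb P(\tau_J\le k)\le1/10+1/10=1/5$. ∎

## D Proofs for Section 6 (Learning the calibrated model)

### D.1 Proof of Theorem 4(a)

Let $A(\eta):=\log\mathbb E_{P_0}e^{\eta^\top z(X)}$. By the relative-interior assumption, $A$ has a minimizer $\eta^\star$, and $Q^\star=Q_{\eta^\star}$. Its minimum is $a^\star=-\mathrm{KL}(Q^\star\|P_0)\ge\log p$. Since $\mathbb E_{Q^\star}[z]=0$,

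$$\mathrm{KL}(Q^\star\|Q_\eta)=A(\eta)-a^\star.\tag{12}$$

**Step 1 (a random polyhedral objective).** Put $\kappa:=m+1$, $B:=\lceil10^4/\varepsilon^2\rceil$ and $R:=4\kappa B$. For $\rho\in[R]$ and $x\in\mathcal X$, let $G_{\rho,x}$ be independent standard Gumbel variables, centered to have mean zero. Define

$$F_\rho(\eta):=\max_{x:\,P_0(x)>0}\big\{\eta^\top z(x)+\log P_0(x)+G_{\rho,x}\big\}.$$

Multiplying distribution functions shows that, for fixed $\eta$, the variable $F_\rho(\eta)-A(\eta)$ is again a centered Gumbel. Its variance is $\pi^2/6<2$.

Split $[R]$ into $4\kappa$ blocks of size $B$, and let $\bar F_i$ be the average of $F_\rho$ over block $i$. The $\bar F_i$ are independent convex functions. At each $\eta$ they have mean $A(\eta)$ and variance at most $2/B$. Define

$$\Psi(\eta,t):=t+\frac1\kappa\sum_{i=1}^{4\kappa}\big(\bar F_i(\eta)-t\big)_+,\qquad t\ge\log p.$$

This function is polyhedral, convex and bounded below. Let $(\hat\eta,\hat t)$ be its minimizer of least Euclidean norm.

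**Step 2 (accuracy).** The variable $\Psi(\eta^\star,a^\star)-a^\star$ is nonnegative and has mean at most $4\sqrt{2/B}$. By Markov's inequality, with probability at least $0.88$,

$$\hat t\le\Psi(\hat\eta,\hat t)\le a^\star+\varepsilon/2.\tag{13}$$

Let $\mathcal I:=\{i:\bar F_i(\hat\eta)>\hat t\}$. Then $|\mathcal I|\le\kappa$, since otherwise a small increase in $t$ would decrease $\Psi$. The pair $(\hat\eta,\hat t)$ is also the least-norm minimizer of

$$t+\frac1\kappa\sum_{i\in\mathcal I}\big(\bar F_i(\eta)-t\big)_+$$

over $t\ge\log p$, subject to $\bar F_i(\eta)\le t$ for $i\notin\mathcal I$. This is because the objective equals $\Psi$ on that feasible set. The problem has a basis $\mathcal J$ of at most $\kappa$ constraints.

For any fixed disjoint sets $\mathcal I,\mathcal J$ of size at most $\kappa$, let $\eta_{\mathcal I,\mathcal J}$ solve this problem with only the constraints in $\mathcal J$. It is independent of the remaining blocks, of which there are at least $2\kappa$. Given $\eta_{\mathcal I,\mathcal J}$, Chebyshev's inequality shows that each remaining block satisfies

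$$\bar F_i(\eta_{\mathcal I,\mathcal J})<A(\eta_{\mathcal I,\mathcal J})-\varepsilon/2\tag{14}$$

with probability at most $10^{-3}$, independently of the others.

If (13) holds and $A(\hat\eta)>a^\star+\varepsilon$, then (14) holds for every remaining block for some pair $(\mathcal I,\mathcal J)$. This has probability at most $3^{4\kappa}10^{-6\kappa}<0.01$. By (12), $\mathrm{KL}(Q^\star\|Q_{\hat\eta})\le\varepsilon$ with probability at least $0.87$.

**Step 3 (finding the minimizer by sampling).** Condition on the Gumbel variables, which are the procedure's private randomness. Introduce $y\in\mathbb R^R$, with block averages $\bar y_i$. Over $t\ge\log p$, minimize lexicographically

$$\Big(t+\frac1\kappa\sum_i(\bar y_i-t)_+,\quad\|(\eta,t)\|_2,\quad\|y\|_2\Big)$$

subject to one constraint for each pair $(\rho,x)$ with $P_0(x)>0$:

$$y_\rho\ge\eta^\top z(x)+\log P_0(x)+G_{\rho,x}.$$

Every subset $S$ of the constraints has a unique solution, and the full set gives $(\hat\eta,\hat t)$. Let $V(S)$ be the set of constraints violated by the solution for $S$. This is a rule of size $d:=m+1+R$.

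Run the sampler with $K=2$ on the product of the uniform law on $[R]$ and $P_0$. A draw with weight $W(\rho,x)$ costs one draw from the model: sample $x$ with weight $\sum_\rho W(\rho,x)$, then sample $\rho$ in proportion to $W(\rho,x)$. Likelihood access makes these weights admissible.

Fix a basis of the full problem. If the solution for $S_L$ is not optimal, neither is any earlier solution. Each of them then violates a basis constraint, by uniqueness of the solution for the basis. Some basis constraint therefore has $N\ge L/d$, and its mass is at least $p/R$. This contradicts (4) for $L=d\lceil\log_2(60R/p)\rceil$.

The solution for $S_L$ thus gives $\hat\eta$ with probability at least $4/5$. The number of draws is $O(d^2\log(R/p))$, with $d,R=O(m/\varepsilon^2)$. The total failure probability is at most $0.13+0.2<1/2$. ∎

### D.2 Proof of Theorem 4(b)

Use Theorem 3 with $n=1$ and $\alpha=p$. Every likelihood on the support equals the known constant $1/|\Omega|\ge p$, so likelihood access adds nothing.

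By Theorem 3(b), $Q^\star(x^\circ)\ge3/4$. A successful output therefore has $P_0^W(x^\circ)\ge1/2$, and one further draw returns $x^\circ$ with overall probability at least $1/4$. By Theorem 3(c), the number $S$ of draws made by the procedure satisfies

$$S+1>c\,\frac{m\log(1/p)}{\log(1+1/m)}\ge c\,m^2\log(1/p).$$

For large $C$ the right side is at least $2$, and halving $c$ gives the claim. ∎
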